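# Three Attacks Suffice: Gap-Free Consistency in Adversarial One-Stage Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-stage Learning-to-Defer (L2D) system chooses among $K$ classes and $J$ experts, and an adversary can manipulate this choice. The existing consistency bound for this problem contains minimizability gaps, and its surrogate needs $N=K+J$ attacks per example. We show that this surrogate can be inconsistent even on realizable distributions. We then give a randomized surrogate that uses three attacks and bounds the excess adversarial deferral risk with constant one and no gaps. The bound holds for every distribution and every class of continuous scores closed under scaling and offsets, and it extends to regression. We also prove matching lower bounds. Among surrogates with this guarantee, the optimal relative variance is $N-2$ with one attack, $(1+o(1))\ln N$ with two, and $(1+o(1))/(k-2)$ with a fixed number $k\ge3$. Deterministic surrogates need exactly $N-1$ attacks, although one suffices if only Bayes consistency is required.

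## 1 INTRODUCTION

*Learning-to-Defer* lets a model either answer a query or pass it to an expert (Madras et al., 2018; Mozannar and Sontag, 2020). In the *one-stage* setting, prediction and allocation are learned together, so a small input perturbation can corrupt both.

Montreuil et al. (2025b) measure this threat by an *outcome-wise* loss, which charges for every action that the adversary can trigger. Their main theorem is an $\mathcal H$-consistency bound for a surrogate that runs one attack per action. The bound compares excess risks only after a minimizability gap has been added to each. When perturbation balls overlap, these gaps can be positive even for the class of all measurable functions. The bound then allows a surrogate minimizer to be suboptimal.

This leaves two questions: (i) can the gaps be removed, and (ii) how many attacks does such a guarantee require? We answer both.

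1. We prove a gap-free $\mathcal H$-consistency bound for the same target loss, using three attacks instead of $K+J$ (Theorem 5.4). The theorem also implies the earlier bound, once the constant of the latter is corrected. A change of surrogate is unavoidable (Proposition 4.2).
2. We extend the guarantee to regression with an arbitrary class of predictors (Theorem 5.7). For the class of all measurable functions, we obtain it with one deterministic attack (Theorem 5.6).
3. We show that three is the least number of attacks for which the relative variance stays bounded as $K+J$ grows (Theorem 5.9). Without randomization, $k$ attacks lose a factor $\Theta((K+J)/k)$ in risk (Theorem 5.10).

## 2 RELATED WORK

**One-Stage L2D.** Mozannar and Sontag (2020) introduced the score-based formulation. Mao et al. (2024a,b) treated multiple experts and regression through the $\mathcal H$-consistency bounds of Awasthi et al. (2022). These works, and later surrogates such as that of Montreuil et al. (2026), concern clean inputs.

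**Robustness in L2D.** The closest work is Montreuil et al. (2025b). It builds on the two-stage analysis of Montreuil et al. (2025a) and on the margin losses of Awasthi et al. (2023) and Mao et al. (2023). For classification without experts, Zhang and Evans (2019) had already summed costs over attainable targets. We know of no earlier gap-free bound for the outcome-wise loss, and of no earlier lower bound on the number of attacks that consistency requires.

**Adversarial consistency.** Awasthi et al. (2021) showed that calibration does not imply adversarial consistency. For binary classification over all measurable functions, Meunier et al. (2022) ruled out convex margin losses and showed that $0/1$-like losses have the same optimal risk as the target. In that setting, Frank and Niles-Weed (2023) characterized the consistent margin losses, and Frank (2025) proved gap-free linear bounds. Rescaling scores until a surrogate saturates is a standard device (McAllester and Keshet, 2011; Long and Servedio, 2013), which we use in Lemma A.1.

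**Estimating sums from maxima.** Our surrogate applies the size estimator of Cohen (1997) to the reachable actions; see Cohen and Kaplan (2008) for its weighted form. Our two-attack construction uses the conditioning argument of Duffield et al. (2007). The variance calculations follow classical sequential estimation (Girshick et al., 1946; Wolfowitz, 1947), and Cohen (2015) gives a related sufficiency argument for sketches. Those results assume unbiasedness. The new step in our lower bound is that consistency forces it in the limit, up to an affine map (Lemma A.4).

## 3 PRELIMINARIES

**Task and data.** An example $z=(x,y,\mathbf m)\sim\mathcal D$ consists of an input $x\in\mathbb R^d$, a target $y$, and the outputs $\mathbf m$ of $J\ge1$ experts. The adversary may move $x$ within the closed $\ell_p$ ball $B(x)$ of radius $\gamma>0$. Hypotheses are Borel functions, and $\mathcal H_{\rm all}$ is the class of all of them. Suprema of Borel functions over $B(x)$ are universally measurable, so we integrate against the completion of $\mathcal D$.

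**Classification L2D.** There are $K\ge2$ classes and $N=K+J$ actions. A score $h:\mathbb R^d\to\mathbb R^N$ selects the smallest index $\hat h(x)$ maximizing $h(x)$. Action $j$ has a nonnegative integrable cost $\mu_j=\mu_j(y,\mathbf m)$, which may include a consultation fee. The *zero–one costs* are $\mu_j=\mathbf 1\{j\ne y\}$ for $j\le K$ and $\mu_{K+j}=\mathbf 1\{m_j\neq y\}$. The outcome-wise adversarial deferral loss is

$$
\ell(h,z)=\sum_{j\in\operatorname{Reach}(h,x)}\mu_j,\qquad \operatorname{Reach}(h,x)=\{\hat h(x'):x'\in B(x)\}. \tag{1}
$$

**Regression L2D.** A rejector $r\in\mathcal R$ chooses among $N=J+1$ actions, the first of which uses a predictor $f\in\mathcal F$. The loss is (1) with $r$ in place of $h$ and

$$
\mu_1=\alpha_1\sup_{x'\in B(x)}L(f(x'),y)+\beta_1,\qquad \mu_{j}=\alpha_jL(m_{j-1},y)+\beta_j\quad(j\ge2).
$$

Here $L,\alpha_j,\beta_j\ge0$, and the costs are assumed integrable for each $f$.

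**Consistency.** For a loss $\Phi$, let $\mathcal E_\Phi(h)$ be its expectation, including any internal randomness. Put

$$
\mathcal E^*_\Phi=\inf_{h\in\mathcal H}\mathcal E_\Phi(h),\qquad
\Delta\mathcal E_\Phi(h)=\mathcal E_\Phi(h)-\mathcal E^*_\Phi,\qquad
\mathcal U_\Phi=\mathcal E^*_\Phi-\mathbb E\inf_{h\in\mathcal H}\mathbb E[\Phi(h,Z)\mid X].
$$

The last quantity is the *minimizability gap*. A sequence $(h_i)$ is *minimizing* if $\Delta\mathcal E_\Phi(h_i)\to0$. We call $\Phi$ *consistent on $\mathcal H$* if, for every distribution, every minimizing sequence has $\Delta\mathcal E_\ell(h_i)\to0$. We call it *gap-free on $\mathcal H$* if, more strongly,

$$
\Delta\mathcal E_\ell(h)\le\Delta\mathcal E_\Phi(h)\qquad\text{for all }h\in\mathcal H\text{ and all }\mathcal D. \tag{2}
$$

**Robustness.** Let $\Psi^u(v)=\int_0^v(1+t)^{-u}dt$ for $u>0$, and let $\phi_\rho(v)=\min\{1,\max\{0,1-v/\rho\}\}$ be the ramp. With $\tau_j=\sum_{i\ne j}\mu_i$, the existing surrogate is

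$$
\Phi^u(h,z)=\sum_{j=1}^N\tau_j\sup_{x'\in B(x)}\Psi^u\Big(\sum_{i\ne j}\phi_\rho\big(h_j(x')-h_i(x')\big)\Big).
$$

A class is *symmetric* if it is closed under permutations of the coordinates. It is *locally $\rho$-consistent* if, for each $x$, some member keeps one ordering of its coordinates throughout $B(x)$, with all differences at least $\rho$.

**Theorem 3.1** (Montreuil et al., 2025b, corrected form). *If $\mathcal H$ is symmetric and locally $\rho$-consistent, then*

$$
\Delta\mathcal E_\ell(h)+\mathcal U_\ell\le\frac{1}{\Psi^u(1)}\big(\Delta\mathcal E_{\Phi^u}(h)+\mathcal U_{\Phi^u}\big). \tag{3}
$$

**Remark.** That paper prints the constant $\Psi^u(1)$ and uses $e^{-v/\rho}$ in place of the ramp. The lemma it invokes from Montreuil et al. (2025a) concerns the ramp. Proposition 4.2 shows that both corrections are needed. We have also oriented the score difference so that raising $h_j$ lowers the $j$th term. Our proofs do not rely on (3).

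## 4 ATTACKS AND THE LIMITS OF THE EXISTING GUARANTEE

### 4.1 Counting Attacks

Montreuil et al. (2025b) measure training cost by the number of inner maximizations. We formalize this count and allow the maximizations to be adaptive and randomized.

**Definition 4.1** ($k$-Attack Surrogate). Let $h$ be continuous. An *attack* submits a continuous objective $\psi:\mathbb R^N\to\mathbb R$ and receives its lexicographically first maximizer on the compact set $h(B(x))$.

A *$k$-attack surrogate* is a measurable procedure that reads $(y,\mathbf m)$, the clean score $h(x)$, and an independent random seed $\xi$. It runs at most $k$ attacks, each chosen using everything seen so far, and returns a nonnegative number with finite mean. It is *deterministic* if it ignores $\xi$.

The procedure is not told the class or the distribution. For example, $\Phi^u$ is a deterministic $N$-attack surrogate. Surrogates given by a formula in suprema are defined for Borel $h$ as well.

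### 4.2 Failure of Consistency

**Proposition 4.2** (Limits of $\Phi^u$). *Take $d=1$, $K=2$, $J=1$, zero–one costs, and any class containing the affine maps.*

*(a) There is a distribution with $\mathcal E_\ell^*=0$ on which, for every $u>0$, every minimizing sequence of $\Phi^u$ eventually has $\mathcal E_\ell\ge1/20$.*

*(b) The constant in (3) cannot be decreased.*

*(c) If $u=1$ and the ramp is replaced by $e^{-v/\rho}$, then (3) fails for every finite constant.*

The proof is in Appendix A.2. By (a), no sharper analysis of $\Phi^u$ can remove the gaps.

## 5 DEFENDING WITH GAP-FREE GUARANTEES

### 5.1 Classification Setting

#### 5.1.1 Surrogates

Fix a continuous nonincreasing *link* $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=1$ and $\phi(t)\to0$ as $t\to\infty$. For a score vector $v$, let $d_j(v)=\max_iv_i-v_j$. Define

$$
w_j(h,z)=\mu_j\sup_{x'\in B(x)}\phi\big(d_j(h(x'))\big),\qquad W(h,z)=\sum_{j=1}^Nw_j(h,z).
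$$

A reachable action has $w_j=\mu_j$, so $W\ge\ell$. The next surrogate estimates $W$ without computing its terms one by one.

**Definition 5.1** (Randomized Adversarial Deferral Surrogate). Let $k\ge3$, and let $\xi_{aj}$, for $a\le k$ and $j\le N$, be independent exponential variables of mean one. Set

$$
A_a=\sup_{x'\in B(x)}\max_j\frac{\mu_j\,\phi(d_j(h(x')))}{\xi_{aj}},\qquad
\Phi_k(h,z)=\frac{k-1}{A_1^{-1}+\dots+A_k^{-1}},
$$

with $\Phi_k=0$ when the $A_a$ vanish.

For the link $\phi(t)=e^{-t/\rho}$, attack $a$ maximizes

$$
\max_j\big(h_j(x')+\rho\ln(\mu_j/\xi_{aj})\big)-\max_ih_i(x').
$$

This is an untargeted margin attack with random offsets on the scores.

**Lemma 5.2** (Moments; after Cohen, 1997). *For every $h$ and $z$, we have $\mathbb E_\xi\Phi_k=W$ and $\operatorname{Var}_\xi\Phi_k=W^2/(k-2)$.*

#### 5.1.2 Theoretical Guarantees

**Definition 5.3** (Admissible Class). A class is *admissible* if it is $\mathcal H_{\rm all}$, or if it consists of continuous functions and is closed under $h\mapsto\lambda h+b$ for all $\lambda>0$ and $b\in\mathbb R^N$.

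Affine models and continuous networks with a free final affine layer are admissible. Any class of continuous scores becomes admissible after adding the $N+1$ parameters $(\lambda,b)$, which can only lower its optimal risk. Admissibility does not require symmetry. It is not implied by the hypotheses of Theorem 3.1, which we treat in part (ii) below.

**Theorem 5.4** ($\mathcal H$-consistency bounds of $\Phi_k$). *Let $k\ge3$. The following hold for every distribution and every $h\in\mathcal H$.*

*(i) If $\mathcal H$ is admissible, then $\mathcal E^*_{\Phi_k}=\mathcal E^*_\ell$ and*

$$
\mathcal E_\ell(h)-\mathcal E_\ell^*\le\mathcal E_{\Phi_k}(h)-\mathcal E^*_{\Phi_k}.
$$

*(ii) If $\mathcal H$ is symmetric and locally $\rho$-consistent and $\phi=\phi_\rho$, then for every $u>0$,*

$$
\Delta\mathcal E_\ell(h)+\mathcal U_\ell
\;\le\;\Delta\mathcal E_{\Phi_k}(h)+\mathcal U_{\Phi_k}
\;\le\;\frac{\Delta\mathcal E_{\Phi^u}(h)+\mathcal U_{\Phi^u}}{\Psi^u(1)}.
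$$

We prove the lemma and the theorem in Appendix A.3. Part (i) gives consistency without realizability. Part (ii) shows that, under the earlier hypotheses, the new bound is at least as tight as (3) for every hypothesis and distribution.

In the accounting of Montreuil et al. (2025b), with $T_{\rm PGD}$ steps per attack, $\Phi_3$ costs $1+3T_{\rm PGD}$ forward–backward passes per example instead of $1+NT_{\rm PGD}$.

**Finite samples.** The statistical price of randomization is also independent of $N$.

**Corollary 5.5** (Generalization). *Use the link $e^{-t/\rho}$. Suppose $\mathcal G\subseteq\mathcal H$ contains an $\eta$-net of size $Q$ in the uniform norm, and let $\sigma^2=\sup_{h\in\mathcal G}\mathbb E\,W(h,Z)^2<\infty$. Let $\widehat{\mathcal E}$ average $\Phi_k$ over $M$ independent examples and seeds. With probability at least $1-\delta$, every $h\in\mathcal G$ satisfies*

$$
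\mathcal E_\ell(h)\le e^{4\eta/\rho}\,\widehat{\mathcal E}(h)+e^{2\eta/\rho}\,\sigma\sqrt{\frac{k-1}{k-2}\cdot\frac{2\ln(Q/\delta)}{M}}.
$$

Computing $W$ exactly would give the same bound without the factor $(k-1)/(k-2)$, which is at most $2$. See Appendix A.4.

**Bayes consistency.** On $\mathcal H_{\rm all}$, randomization can be avoided. The clean score announces which actions are reachable, and a single attack checks the announcement. Put $q_j(x)=\phi_\rho(d_j(h(x))-\rho)$ and

$$
\Phi_{\rm B}(h,z)=\sum_j\mu_jq_j(x)+\Big(\sum_j\mu_j\Big)\sup_{x'\in B(x)}\max_j\big[\phi_\rho(d_j(h(x')))-q_j(x)\big].
$$

**Theorem 5.6** (Bayes consistency with one attack). *The deterministic one-attack surrogate $\Phi_{\rm B}$ is gap-free on $\mathcal H_{\rm all}$.*

The proof is in Appendix A.5.

### 5.2 Regression

Define $\Phi_k(r,f,z)$ by Definition 5.1 with the regression costs. One further inner maximization evaluates $\mu_1$, so four suffice for any number of experts.

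**Theorem 5.7** ($(\mathcal R,\mathcal F)$-consistency bounds of $\Phi_k$). *Let $\mathcal R$ be admissible and $\mathcal F$ arbitrary. For every distribution and every $(r,f)\in\mathcal R\times\mathcal F$,*

$$
\mathcal E_\ell(r,f)-\inf_{\mathcal R\times\mathcal F}\mathcal E_\ell\le\mathcal E_{\Phi_k}(r,f)-\inf_{\mathcal R\times\mathcal F}\mathcal E_{\Phi_k}.
$$

The proof is in Appendix A.3. The corresponding statement of Montreuil et al. (2025b) retains both gaps.

### 5.3 The Optimal Number of Attacks

We return to classification. One attack on a randomly chosen action already gives an unbiased estimate of $W$, but a very noisy one. We therefore compare surrogates by their variance near optimality. Inequality (2) prevents a surrogate from lowering this variance simply by shrinking its values.

**Definition 5.8** (Relative Variance). Let

$$
\mathsf V(\Phi)=\sup\ \limsup_{i\to\infty}\frac{\mathbb E\operatorname{Var}_\xi\Phi(h_i,Z)}{\mathbb E\,\ell(h_i,Z)^2}.
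$$

The supremum ranges over admissible classes of continuous scores, finitely supported distributions with $\mathcal E^*_\ell>0$, and minimizing sequences of $\Phi$. Under zero–one costs, let $v_k$ be the infimum of $\mathsf V(\Phi)$ over the $k$-attack surrogates that are gap-free on all these classes.

**Theorem 5.9** (Three attacks are necessary and sufficient). *Let $K\ge2$ and $J\ge1$. Limits are taken as $N\to\infty$.*

*(i) $v_1=N-2$.*

*(ii) $v_2=(1+o(1))\ln N$.*

*(iii) For fixed $k\ge3$, we have $v_k\le1/(k-2)$ and $v_k\to1/(k-2)$.*

*(iv) $v_k=0$ for $k\ge N-1$, whereas for $1\le k<N-1$,*

$$
v_k\ge\frac{\big(1-\sqrt{k/(N-1)}\big)^2}{k+1}.
$$

*The upper bounds hold for arbitrary costs. The lower bounds need (2) only on admissible classes that are also symmetric and locally $\rho$-consistent.*

The proof is in Appendices A.6 and A.7. Thus $\Phi_k$ is asymptotically optimal for every $k\ge3$, including its leading constant, even against adaptive procedures.

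For deterministic surrogates, too few attacks destroy consistency altogether.

**Theorem 5.10** (Deterministic surrogates). *Let $n=N-1$ and $1\le k\le n$.*

*(i) There is a deterministic $k$-attack surrogate whose minimizing sequences satisfy $\limsup_i\mathcal E_\ell(h_i)\le\lceil n/k\rceil\,\mathcal E_\ell^*$ for every admissible class and every distribution.*

*(ii) Let $k<n$ and use zero–one costs. For every deterministic $k$-attack surrogate there are an admissible, symmetric, locally $\rho$-consistent class, a distribution with $\mathcal E^*_\ell>0$, and a minimizing sequence such that*

$$
\mathcal E_\ell(h_i)\ge\frac{(n+k)^2}{4nk}\,\mathcal E^*_\ell\qquad\text{for all }i.
$$

The factor in (ii) exceeds $1$ and is at least $\lceil n/k\rceil/4$. Deterministic consistency on all these classes therefore takes exactly $N-1$ attacks, in contrast with Theorem 5.6.

The argument also covers weaker adversaries. Let $\ell_q$ be the sum of the $q$ largest numbers among $\mu_j\mathbf 1\{j\in\operatorname{Reach}(h,x)\}$. Then $\ell_N=\ell$, and $\ell_1$ is the conventional single-perturbation loss.

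**Corollary 5.11** (Adversaries with $q$ perturbations). *For the target $\ell_q$, with $1\le q\le N$, some deterministic surrogate with $\min\{q,N-1\}$ attacks is gap-free on every admissible class. Under zero–one costs, no deterministic surrogate with fewer attacks is consistent on all of them.*

Both results are proved in Appendix A.8.

## 6 CONCLUSION

The outcome-wise adversarial deferral loss admits a consistency bound without minimizability gaps, in both classification and regression. In classification, three randomized attacks achieve it with bounded relative variance, and two cannot.

These results concern exact inner maximization. The surrogates are nonconvex, and a local method may solve our untargeted attacks less accurately than targeted ones. We have not evaluated them experimentally.

## References

Awasthi, P., Frank, N., Mao, A., Mohri, M., and Zhong, Y. (2021). Calibration and consistency of adversarial surrogate losses. *NeurIPS*.

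Awasthi, P., Mao, A., Mohri, M., and Zhong, Y. (2022). Multi-class H-consistency bounds. *NeurIPS*.

Awasthi, P., Mao, A., Mohri, M., and Zhong, Y. (2023). Theoretically grounded loss functions and algorithms for adversarial robustness. *AISTATS*.

Cohen, E. (1997). Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, 55.

Cohen, E. (2015). All-distances sketches, revisited: HIP estimators for massive graphs analysis. *IEEE TKDE*. arXiv:1306.3284.

Cohen, E. and Kaplan, H. (2008). Sketch-based estimation of subpopulation-weight. arXiv:0802.3448.

Duffield, N., Lund, C., and Thorup, M. (2007). Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 54(6).

Frank, N. (2025). Adversarial surrogate risk bounds for binary classification. arXiv:2506.09348.

Frank, N. and Niles-Weed, J. (2023). The adversarial consistency of surrogate risks for binary classification. *NeurIPS*.

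Girshick, M., Mosteller, F., and Savage, L. (1946). Unbiased estimates for certain binomial sampling problems with applications. *Ann. Math. Statist.*, 17.

Long, P. and Servedio, R. (2013). Consistency versus realizable H-consistency for multiclass classification. *ICML*.

Madras, D., Pitassi, T., and Zemel, R. (2018). Predict responsibly: improving fairness and accuracy by learning to defer. *NeurIPS*.

Mao, A., Mohri, M., and Zhong, Y. (2023). Cross-entropy loss functions: theoretical analysis and applications. *ICML*.

Mao, A., Mohri, M., and Zhong, Y. (2024a). Principled approaches for learning to defer with multiple experts. *ISAIM*.

Mao, A., Mohri, M., and Zhong, Y. (2024b). Regression with multi-expert deferral. *ICML*.

Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 4.

McAllester, D. and Keshet, J. (2011). Generalization bounds and consistency for latent structural probit and ramp loss. *NeurIPS*.

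Meunier, L., Ettedgui, R., Pinot, R., Chevaleyre, Y., and Atif, J. (2022). Towards consistency in adversarial classification. arXiv:2205.10022.

Montreuil, Y., Carlier, A., Ng, L. X., and Ooi, W. T. (2025a). Adversarial robustness in two-stage learning-to-defer: algorithms and guarantees. *ICML*.

Montreuil, Y., Yu, L., Carlier, A., Ng, L. X., and Ooi, W. T. (2025b). Adversarial robustness in one-stage learning-to-defer. arXiv:2510.10988.

Montreuil, Y., Carlier, A., Ng, L. X., and Ooi, W. T. (2026). Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414.

Mozannar, H. and Sontag, D. (2020). Consistent estimators for learning to defer to an expert. *ICML*.

Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.*, 18.

## A Appendix

### A.1 A Saturation Lemma

Write $e_1,\dots,e_N$ for the standard basis of $\mathbb R^N$.

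**Lemma A.1** (Saturation). *Let $\mathcal H$ be admissible, and let the $\mu_j$ be any nonnegative integrable functions of $z$. For every $h\in\mathcal H$ and $\varepsilon>0$ there is $h'\in\mathcal H$ with*

$$
\sum_j\mathbb E\big(w_j(h',Z)-\mu_j\mathbf 1\{j\in\operatorname{Reach}(h,X)\}\big)_+\le\varepsilon.
$$

*Proof.* Since $w_j\le\mu_j$, only actions outside $\operatorname{Reach}(h,x)$ contribute. For $\mathcal H_{\rm all}$, take $h'=\lambda e_{\hat h}$. Each such action then has $w_j=\mu_j\phi(\lambda)$, and a large $\lambda$ suffices.

For continuous scores, we first remove ties by choosing offsets $b_1,\dots,b_N>0$ in this order. Given $b_1,\dots,b_{j-1}$, define

$$
G_j=\max\Big\{\max_{i<j}(h_i+b_i-h_j),\ \max_{i>j}(h_i-h_j)\Big\},\qquad \delta_j(x)=\min_{x'\in B(x)}G_j(x').
$$

By the tie-breaking rule, $G_j(x')>0$ whenever $\hat h(x')\ne j$. Continuity and compactness give $\delta_j(x)>0$ whenever $j\notin\operatorname{Reach}(h,x)$. Choose $b_j>0$ so small that

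$$
\mathbb E\big[\mu_j\mathbf 1\{0<\delta_j(X)\le b_j\}\big]\le\varepsilon/(2N).
$$

All offsets are positive, so $d_j(h(x')+b)\ge G_j(x')-b_j$. For $h'=\lambda(h+b)$, on the event $\delta_j(X)>b_j$ we therefore have $w_j(h',Z)\le\mu_j\phi(\lambda(\delta_j(X)-b_j))$. By dominated convergence, these events contribute at most $\varepsilon/2$ in total when $\lambda$ is large. ∎

### A.2 Proof of Proposition 4.2

Put $c=\Psi^u(1)$. Concavity gives $\Psi^u(2)\le2c$. Bars denote conditional means given $x$.

(a) Consider the following distribution.

| $x$ | mass | label | expert | $\bar\mu$ | $\bar\tau$ |
|---|---|---|---|---|---|
| $-3\gamma/2$ | $0.1$ | $1$ | wrong | $(0,1,1)$ | $(2,1,1)$ |
| $0$ | $0.8$ | $1$ | right | $(0,1,0)$ | $(1,0,1)$ |
| $3\gamma/2$ | $0.1$ | uniform | right | $(\frac12,\frac12,0)$ | $(\frac12,\frac12,1)$ |

The score $(-x,-1,x)$ has zero target risk. The constant score $\rho(2,0,1)$ has surrogate risk at most $(0.3+0.8+0.2)c=1.3c$.

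Suppose $\hat h$ is neither identically $1$ nor identically $3$ on $B(0)$. Then the first and third suprema at $0$ are both at least $c$, so the surrogate risk is at least $1.6c$. Hence all late terms of a minimizing sequence select only action $1$, or only action $3$, on $B(0)$. This ball meets both other balls. The target risk is at least $1/20$ in the first case and $1/10$ in the second.

(b) Use one point with $\mu=(0,1,1)$. Both gaps vanish. An action with $t$ actions ranked above it at the clean point has supremum at least $\Psi^u(t)$. Constant scores spaced by $\rho$ attain these values, so the optimal surrogate risk is $c+\Psi^u(2)$. The score $\rho(1,2,0)$ has surrogate excess $c$ and target excess $1$.

(c) Use the single point $0$, a uniform label, and an expert who is always wrong. Both gaps vanish, and $\bar\tau=(\frac32,\frac32,1)$. The surrogate risk is at least the $\bar\tau$-weighted cross-entropy of $h(0)/\rho$, so the constant $h_0=\rho\ln\bar\tau$ is optimal. As $t\downarrow0$, the scores $h_0+txe_1$ have surrogate excess tending to zero. They reach both classes, so their target excess is $1/2$. This is the tie obstruction of Meunier et al. (2022). ∎

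### A.3 Proofs of Lemma 5.2 and Theorems 5.4 and 5.7

*Lemma 5.2.* The case $W=0$ is immediate. Otherwise, exchanging the supremum and the maximum gives $A_a^{-1}=\min_j\xi_{aj}/w_j$. These are independent exponential variables of rate $W$, so their sum $\Gamma$ has the gamma law with shape $k$ and rate $W$. The claim follows from

$$
\mathbb E\,\Gamma^{-1}=\frac W{k-1},\qquad\mathbb E\,\Gamma^{-2}=\frac{W^2}{(k-1)(k-2)}.\qquad∎
$$

*Theorem 5.4(i).* We have $\mathcal E_{\Phi_k}=\mathcal E_W\ge\mathcal E_\ell$. Lemma A.1 gives $\mathcal E_W^*\le\mathcal E_\ell(h)+\varepsilon$ for all $h$ and $\varepsilon$. The two infima are therefore equal, and subtracting their common value proves the bound. ∎

*Theorem 5.4(ii).* Fix $x$, let $j^*$ minimize $\bar\mu_j$, and put $\mu_*=\bar\mu_{j^*}$. By the hypotheses, every ordering of the actions is realized on $B(x)$ with differences at least $\rho$. For an ordering with $j^*$ first, the conditional risks of $\ell$ and $W$ both equal $\mu_*$. Since $W\ge\ell\ge\mu_{\hat h(x)}$, both conditional infima equal $\mu_*$. The first inequality now follows from $W\ge\ell$.

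For a bijection $\omega:\{1,\dots,N\}\to\{0,\dots,N-1\}$, put $G(\omega)=\sum_j\bar\tau_j\Psi^u(\omega(j))$. The conditional infimum of $\Phi^u$ is at most $\min G$.

Given $h$, let $\omega$ rank the coordinates of $h(x)$ in decreasing order, with ties broken by index. Thus $j_0=\hat h(x)$ has rank $0$. Put

$$
t=\max_{j\ne j_0}\sup_{x'\in B(x)}\phi_\rho(d_j(h(x')))\in[0,1].
$$

For $j\ne j_0$, evaluation at $x$ shows that the $j$th supremum in $\Phi^u$ is at least $\Psi^u(\omega(j))$. Since $d_j(v)\ge v_{j_0}-v_j$, the $j_0$th supremum is at least $\Psi^u(t)\ge t\Psi^u(1)$. Exchanging the ranks of $j_0$ and $j^*$ shows that

$$
G(\omega)-\min G\ge(\bar\mu_{j_0}-\mu_*)\Psi^u(1).
$$

The conditional excess of $\Phi^u$ is therefore at least

$$
\Psi^u(1)\big(t\bar\tau_{j_0}+\bar\mu_{j_0}-\mu_*\big)\ge\Psi^u(1)\big(\mathbb E[W\mid x]-\mu_*\big).
$$

Integrating over $x$ gives the second inequality. ∎

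*Theorem 5.7.* For fixed $f$, the costs are nonnegative integrable functions of $z$. The proof of Theorem 5.4(i) gives $\mathcal E_{\Phi_k}(r,f)\ge\mathcal E_\ell(r,f)$, with equal infima over $r$. The infima over $(r,f)$ are then equal as well. ∎

### A.4 Proof of Corollary 5.5

If $\|h-h'\|_\infty\le\eta$, each $d_j$ changes by at most $2\eta$. Hence $\Phi_k(h,z)\le e^{2\eta/\rho}\Phi_k(h',z)$ for every seed, and likewise with $h$ and $h'$ exchanged.

For $Y\ge0$ and $t>0$, we have $\mathbb Ee^{-tY}\le\exp(-t\,\mathbb EY+t^2\,\mathbb EY^2/2)$. Thus the mean of $M$ independent copies falls more than $a$ below $\mathbb EY$ with probability at most $\exp(-Ma^2/(2\mathbb EY^2))$ (Maurer, 2003).

Apply this to every member of the net, using $\mathbb E\Phi_k^2\le\sigma^2(k-1)/(k-2)$, and take a union bound. For $h\in\mathcal G$ with nearest net point $h'$, combine the result with

$$
\mathcal E_\ell(h)\le e^{2\eta/\rho}\mathcal E_{\Phi_k}(h'),\qquad\widehat{\mathcal E}(h')\le e^{2\eta/\rho}\widehat{\mathcal E}(h).\qquad∎
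$$

### A.5 Proof of Theorem 5.6

Let $D$ be the supremum in $\Phi_{\rm B}$. Taking $x'=x$ and $j=\hat h(x)$ shows that $D\ge0$. Every reachable $j$ satisfies $q_j(x)+D\ge1$. Hence $\Phi_{\rm B}\ge\ell$.

Now let $g\in\mathcal H_{\rm all}$. Choose a Borel set $E_j$ that contains $\{x:j\in\operatorname{Reach}(g,x)\}$ and has the same probability. Define

$$
h_j(x)=\begin{cases}0,&\hat g(x)=j,\\-\rho,&\hat g(x)\ne j\text{ and }x\in E_j,\\-2\rho,&\text{otherwise.}\end{cases}
$$

Then $q_j=\mathbf 1_{E_j}$ and $\phi_\rho(d_j(h(x')))=\mathbf 1\{\hat g(x')=j\}$. It follows that $D=0$ everywhere, and that $\Phi_{\rm B}(h,Z)=\ell(g,Z)$ almost surely. The optimal risks coincide, which proves (2). ∎

### A.6 The Hard Instances

Use zero–one costs. Put $I=\{2,\dots,N\}$, $n=N-1$, and $\varepsilon=1/(4N^2)$. For $j\in I$, let $P_j$ be the polygonal path $e_1\to e_1+e_j\to e_j$. For $S\subseteq I$, let $Q_S=\{e_1\}\cup\bigcup_{j\in S}P_j$.

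Our distributions have finitely many inputs, with pairwise disjoint balls. The inputs are of two kinds.

- There are $N$ *anchors*, each of mass $(1-\varepsilon)/N$. At anchor $j\le K$, the label is $j$ and all experts are wrong. At anchor $j>K$, the label is uniform on $\{1,2\}$ and only expert $j-K$ is right. Thus action $j$ costs zero at anchor $j$, and every other action has mean cost at least $1/2$.
- The *test points* have total mass $\varepsilon$. Their label is $1$ and all experts answer $2$, so $\mu=(0,1,\dots,1)$.

For each assignment of sets $S\subseteq I$ to the test points, fix a continuous *base hypothesis* $g$ as follows. It equals $e_j$ on the ball of anchor $j$. At a test point $x$ with set $S$, it satisfies $g(x)=e_1$ and $g(B(x))=Q_S$. To obtain such a function, compose $\|x'-x\|_p$ with a path that starts at $e_1$ and has image $Q_S$, and extend outside the balls by Tietze's theorem.

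For a finite family $\mathcal G$ of base hypotheses, put

$$
\mathcal H(\mathcal G)=\{\lambda\Pi g+b:\ g\in\mathcal G,\ \Pi\text{ a permutation matrix},\ \lambda>0,\ b\in\mathbb R^N\}.
$$

This class is admissible and symmetric. Taking $\lambda$ small and the entries of $b$ far apart shows that it is locally $\rho$-consistent.

Call $\theta=(\lambda,b)$ *valid* if $\lambda e_j+b$ selects $j$ for every $j$. For example, $(1,0)$ is valid. Write $\theta g=\lambda g+b$. We call the hypotheses $\theta g$ with $\theta$ valid *regular*.

**Lemma A.2** (Target risks). *A regular hypothesis has zero loss at the anchors. At a test point with set $S$, it reaches exactly $\{1\}\cup S$ and has loss $|S|$. Every other member of $\mathcal H(\mathcal G)$ has risk at least $\varepsilon N$ from the anchors alone.*

*Proof.* Let $\theta$ be valid. On the first segment of $P_j$, the score is obtained from $\lambda e_1+b$ by raising coordinate $j$. On the second, it is obtained from $\lambda e_j+b$ by raising coordinate $1$. Only $1$ and $j$ can be selected, and the endpoints select both. This proves the claims about regular hypotheses.

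Suppose $\lambda\Pi g+b$ selects $j$ at every anchor $j$. If $\Pi e_j=e_i$ with $i\ne j$, then $b_j\ge\lambda+b_i$. Summing around a nontrivial cycle gives a contradiction. Hence $\Pi$ is the identity and $(\lambda,b)$ is valid. A hypothesis that is not regular therefore errs at some anchor, which costs at least $(1-\varepsilon)/(2N)\ge\varepsilon N$. ∎

A *scan* of an unknown set $S\subseteq I$ adaptively inspects distinct elements of $I$, learning for each whether it belongs to $S$. It stops as soon as it has found $k$ members or inspected all of $I$. Let $T$ be the number inspected and $C$ the number found.

**Lemma A.3** (Attacks reduce to scans). *Fix a $k$-attack surrogate, a valid $\theta$, and a seed. There is a scan whose answers determine the output of the surrogate for $\theta g$ at a test point with set $S$. The scan is the same for every base hypothesis and test point.*

*Proof.* The label, the expert outputs, and the clean score $\lambda e_1+b$ are the same at all test points. We may assume that exactly $k$ attacks are made.

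Given an objective $\psi$, order score vectors by decreasing $\psi$ and then lexicographically. Let $o_j$ be the first vector of $\lambda P_j+b$, and order $I$ according to the $o_j$, breaking ties by index. The attack returns $o_j$ for the first member $j$ of $S$ in this order. If $S$ is empty, it returns the clean score.

Inspect the previously uninspected elements in this order until a new member is found or none remain. All elements preceding the new member have now been inspected, so the answer to the attack is determined. Doing this for the $k$ attacks is a scan. ∎

We denote this output by $Y_\theta(S)$.

We will also use the following fact. If each element belongs to $S$ independently with probability $p$, Wald's identities give

$$
p\,\mathbb ET=\mathbb EC\le k,\qquad\mathbb E(C-pT)^2=p(1-p)\,\mathbb ET. \tag{4}
$$

### A.7 Proof of Theorem 5.9

**Upper bounds.** Suppose that a surrogate has mean $W$ and variance at most $vW^2$. It is gap-free by Theorem 5.4(i). Along a minimizing sequence,

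$$
0\le\mathbb E[W-\ell]\le\mathcal E_W(h_i)-\mathcal E^*_\ell\to0.
$$

On a finite support this gives $\mathbb EW^2-\mathbb E\ell^2\to0$, while $\mathbb E\ell^2\ge(\mathcal E^*_\ell)^2>0$. Hence its relative variance is at most $v$.

For $k\ge3$, use $\Phi_k$. Since $w_{\hat h(x)}=\mu_{\hat h(x)}$ is known without an attack, $N-1$ attacks compute $W$ exactly. For $k=1$, draw $\iota$ uniformly from the other $n$ actions and return $\mu_{\hat h(x)}+nw_\iota$. This has mean $W$ and variance at most $(n-1)W^2$.

For $k=2$, put $a_j(v)=\mu_j\phi(d_j(v))$ and $\eta=1/\ln N$. Draw independent exponential variables $\xi_j$ of mean one. The first attack is chosen as follows.

- With probability $1-\eta$, attack $\max_ja_j/\xi_j$, and let $\iota$ attain this maximum at the returned vector.
- Otherwise, draw $\iota$ uniformly from all actions and attack $a_\iota$.

Either case reveals $w_\iota$. The second attack maximizes $\max_{j\ne\iota}a_j/\xi_j$. It reveals $\omega_\iota$, where $\omega_i=\min_{j\ne i}\xi_j/w_j$.

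If $w_i>0$, the probability that $\iota=i$ given $(\xi_j)_{j\ne i}$ is

$$
p_i=(1-\eta)(1-e^{-w_i\omega_i})+\eta/N.
$$

Return $w_\iota/p_\iota$, or zero if $w_\iota=0$. The mean is $W$, and the second moment is $\sum_{i:w_i>0}w_i^2\,\mathbb E[1/p_i]$.

The inequality $1-e^{-t}\ge t/(1+t)$ gives

$$
\frac1{p_i}\le\frac1{1-\eta}\Big(1+\frac1{w_i\omega_i+\eta/N}\Big).
$$

The variable $w_i\omega_i$ is either infinite or has density at most $W/w_i$. Splitting its range at $1$ bounds the expectation of the last fraction by $1+(W/w_i)\ln(1+N/\eta)$. The second moment is therefore at most

$$
\frac{2+\ln(1+N/\eta)}{1-\eta}\,W^2=(1+o(1))\,W^2\ln N.
$$

**Consistency forces unbiasedness.** Let $\Phi$ be a $k$-attack surrogate with $k\le n$. Take one test point for each pair $(S,S')$ of subsets of $I$. Let $g$ assign it $S$, let $g'$ assign it $S'$, and put $\mathcal H=\mathcal H(\{g,g'\})$. Assume that $\Phi$ is gap-free on $\mathcal H$.

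For strictly positive probability vectors $\pi,\pi'$ on $2^I$, let $\mathcal D_{\pi,\pi'}$ give this test point mass $\varepsilon\pi(S)\pi'(S')$.

**Lemma A.4** (Asymptotic unbiasedness). *For every strictly positive $\pi$, there are valid $\theta_i$ and a number $\beta\ge1$ such that $(\theta_ig)$ is minimizing under $\mathcal D_{\pi,\pi}$ and*

$$
\mathbb E_\xi Y_{\theta_i}(S)-\mathbb E_\xi Y_{\theta_i}(\varnothing)\to\beta|S|\qquad\text{for all }S\subseteq I.
$$

*Proof.* Let $\varepsilon c_\theta$ be the contribution of the anchors to the surrogate risk of $\theta g$. It is the same for $\theta g'$. Put

$$
V_\theta(S)=c_\theta+\mathbb E_\xi Y_\theta(S)\ge0,\qquad F(\pi)=\inf_{\theta\text{ valid}}\langle\pi,V_\theta\rangle,\qquad\bar s(\pi)=\sum_S\pi(S)|S|.
$$

Under $\mathcal D_{\pi,\pi'}$, the hypothesis $\theta g$ has surrogate risk $\varepsilon\langle\pi,V_\theta\rangle$ and target risk $\varepsilon\bar s(\pi)$. The same holds for $\theta g'$ with $\pi'$. The function $F$ is finite and concave, so it is continuous on the relative interior of the simplex.

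Suppose $\bar s(\pi)>\bar s(\pi')$. By Lemma A.2, all hypotheses other than the regular $\theta g'$ have target excess at least some fixed positive number. By (2), so does their surrogate excess. Thus $\mathcal E^*_\Phi=\varepsilon F(\pi')$. Applying (2) to $\theta g$ and taking the infimum over $\theta$ yields

$$
F(\pi)-F(\pi')\ge\bar s(\pi)-\bar s(\pi'). \tag{5}
$$

By continuity, (5) also holds when $\bar s(\pi)=\bar s(\pi')$, since $\pi$ can be perturbed toward the point mass at $I$.

Now fix $\pi$ and choose valid $\theta_i$ with $\langle\pi,V_{\theta_i}\rangle\to F(\pi)$. Under $\mathcal D_{\pi,\pi}$, hypotheses that are not regular have target excess at least $\varepsilon$, and hence surrogate excess at least $\varepsilon$. So $(\theta_ig)$ is minimizing.

The vectors $V_{\theta_i}$ are nonnegative and $\pi$ is strictly positive, so they are bounded. Pass to a subsequence converging to $V$. Then $\langle\tilde\pi,V\rangle\ge F(\tilde\pi)$ for every $\tilde\pi$, with equality at $\pi$.

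Let $\nu$ be a sufficiently small signed vector with $\sum_S\nu(S)=0$ and $\bar s(\nu)\ge0$. By (5),

$$
\langle\nu,V\rangle\ge F(\pi+\nu)-F(\pi)\ge\bar s(\nu).
$$

When $\bar s(\nu)=0$, applying this to $\pm\nu$ gives $\langle\nu,V\rangle=0$. Therefore $V(S)=\alpha+\beta|S|$ for some $\alpha$ and $\beta$. A vector with $\bar s(\nu)>0$ then gives $\beta\ge1$. ∎

**The best estimator based on a scan.** Let $\mathbb P_s$ draw $S$ uniformly among the sets of size $s$. Fix the seed. A possible answer string of length $t$ with $c$ positive answers has probability

$$
\binom{n-t}{s-c}\Big/\binom ns.
$$

The string is thus independent of the seed. Given $(T,C)$, it is uniform among the possible strings, whatever the value of $s$.

The pair $(T,C)$ takes $n+1$ values: $(n,c)$ for $0\le c<k$, and $(t,k)$ for $k\le t\le n$. The linear map

$$
\zeta\mapsto\big(\mathbb E_s\,\zeta(T,C)\big)_{s=0}^n \tag{6}
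$$

is invertible. Indeed, for $s<k$ the expectation is $\zeta(n,s)$. For $s=n,n-1,\dots,k$, it involves exactly one new value, $\zeta(n-s+k,k)$, with a positive coefficient.

Let $\widehat S$ be $n$ times the conditional probability, given $(T,C)$, that the first answer is positive. Then $\mathbb E_s\widehat S=s$, and

$$
\widehat S=\begin{cases}C,&C<k,\\ n\,\mathbf 1\{T=1\},&C=k=1,\\ n(k-1)/(T-1),&C=k\ge2.\end{cases}
$$

Apply Lemma A.4 to $\pi=\sum_s\kappa_s\mathbb P_s$, where $\kappa$ is a strictly positive probability vector. Put

$$
\zeta_i=\mathbb E[Y_{\theta_i}(S)\mid T,C]-\mathbb E_\xi Y_{\theta_i}(\varnothing).
$$

This function of $(T,C)$ does not depend on $s$, and $\mathbb E_s\zeta_i\to\beta s$ for all $s$. Invertibility of (6) gives $\zeta_i\to\beta\widehat S$.

Conditioning reduces variance, so

$$
\mathbb E_s\operatorname{Var}_\xi Y_{\theta_i}(S)+\operatorname{Var}_s\big(\mathbb E_\xi Y_{\theta_i}(S)\big)\ge\operatorname{Var}_s\zeta_i.
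$$

The second term tends to zero by Lemma A.4. Moreover, $\mathbb E\,\ell(\theta_ig,Z)^2=\varepsilon\sum_s\kappa_ss^2$. Since $\beta\ge1$, we obtain

$$
\mathsf V(\Phi)\ge\frac{\sum_s\kappa_s\operatorname{Var}_s\widehat S}{\sum_s\kappa_ss^2}.
$$

Letting $\kappa$ concentrate on one value of $s$ gives

$$
v_k\ge v:=\max_{1\le s\le n}\frac{\operatorname{Var}_s\widehat S}{s^2}.
$$

**Evaluating the lower bound.**

(i) For $k=s=1$, the estimator equals $n$ with probability $1/n$ and zero otherwise. Its variance is $n-1=N-2$.

(ii) For $k=2$ and fixed $s\ge2$,

$$
\mathbb E_s\widehat S^2=\sum_{t=2}^n\frac{n^2}{t-1}\binom{n-t}{s-2}\Big/\binom ns.
$$

Uniformly for $t\le n/\ln n$, the summand is $(1+o(1))\,s(s-1)/(t-1)$. Thus $\liminf v/\ln n\ge(s-1)/s$. Now let $s\to\infty$.

(iii) Fix $s\ge k\ge3$. The variable $T$ is the $k$th of $s$ uniformly chosen positions. Hence $T/n$ converges in law to a beta variable with parameters $k$ and $s-k+1$. Its inverse second moment is $s(s-1)/((k-1)(k-2))$. Fatou's lemma gives

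$$
\liminf_{n\to\infty}v\ge\frac{(k-1)(s-1)}{(k-2)s}-1.
$$

The right side tends to $1/(k-2)$ as $s\to\infty$.

(iv) Let $k<n$, and include each element in $S$ independently with probability $p\in(0,1)$. An answer string then has probability $p^C(1-p)^{T-C}$. Differentiating $\mathbb E\widehat S=np$ in $p$ gives

$$
\mathbb E[\widehat S(C-pT)]=np(1-p).
$$

Cauchy–Schwarz and (4) imply $\operatorname{Var}\widehat S\ge n^2p^2(1-p)/k$. Conditioning on $|S|$ gives

$$
\operatorname{Var}\widehat S\le v\,np(np+1-p)+np(1-p).
$$

At $p=\sqrt{k/n}$, these two inequalities yield

$$
v\ge\frac{(1-p)^2}{k+p(1-p)}\ge\frac{(1-p)^2}{k+1}.\qquad∎
$$

### A.8 Proofs of Theorem 5.10 and Corollary 5.11

*Theorem 5.10(i).* Partition the $n$ actions other than $\hat h(x)$ into $k$ nonempty groups of size at most $\lceil n/k\rceil$. One attack computes the largest $w_j$ in a group. Let $\Phi$ be $\mu_{\hat h(x)}$ plus the sum of these maxima. Then

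$$
\ell/\lceil n/k\rceil\le\Phi\le W.
$$

The claim follows because $\mathcal E^*_\Phi\le\mathcal E^*_W=\mathcal E_\ell^*$. ∎

*Theorem 5.10(ii).* Take one test point for each $S\subseteq I$, and let $g$ assign it $S$. Give it mass $\varepsilon p^{|S|}(1-p)^{n-|S|}$, where $p=2k/(n+k)$.

For valid $\theta$, run the scan of Lemma A.3 on $S$. Let $S^\theta\supseteq S$ consist of all elements of $I$ except those inspected and found absent. The scan receives the same answers on $S^\theta$ as on $S$.

Let $g_\theta$ assign $S^\theta$ to the test point indexed by $S$. Then $\theta g_\theta$ and $\theta g$ have the same surrogate risk. There are only finitely many assignments, so the family $\mathcal G$ consisting of $g$ and all the $g_\theta$ is finite. Take $\mathcal H=\mathcal H(\mathcal G)$.

By Lemma A.2 and (4), every regular hypothesis built from some $g_\theta$ has target risk

$$
\varepsilon\big(n-\mathbb E(T-C)\big)\ge\varepsilon\Big(n-\frac{k(1-p)}p\Big)=\frac{\varepsilon(n+k)}2.
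$$

Hypotheses that are not regular have risk at least $\varepsilon N$, so they satisfy the same lower bound. The remaining hypotheses, of the form $\theta g$, attain the optimal risk $\varepsilon np=2\varepsilon nk/(n+k)$.

Take any minimizing sequence and replace each regular term $\theta g$ by $\theta g_\theta$. The sequence is still minimizing, and every term now has target risk at least $\varepsilon(n+k)/2$. Dividing by the optimal risk proves the claim. ∎

*Corollary 5.11.* Use the sum of the $q$ largest $w_j$ as the surrogate. It dominates $\ell_q$. The sum of the $q$ largest coordinates is monotone and $1$-Lipschitz for the $1$-norm, so Lemma A.1 shows that the optimal risks agree. The surrogate is therefore gap-free.

It can be computed with $N-1$ attacks. It can also be computed with $q$ attacks, each maximizing $\max_j\mu_j\phi(d_j(\cdot))$ over the actions not yet found. Each such attack reveals a largest remaining $w_j$ and its index.

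For the lower bound, let $k<\min\{q,n\}$. Repeat the preceding construction with equal masses on the test points. For each valid $\theta$, let $S$ consist of the $k$ elements inspected when every answer is positive. Then $S^\theta=I$, so the loss at this test point rises from $k$ to $\min\{q,n\}$. It decreases at no other point. The same replacement gives a minimizing sequence whose target excess is always at least $\varepsilon2^{-n}$. ∎
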